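# The Exact Price of Adaptiveness in Online Ensemble Learning without a Strong Preference

Claude

*Autonomous unpublished manuscript*

**Summary**

An ensemble that observes only whether its selected expert was right must keep trying the other experts, because one of them may have become the best. This paper determines how often. Suppose that the success probabilities $p_j$ are unconstrained, and that an algorithm must recover from every concept drift with at most $n$ wrong selections on average. It must then select each inferior expert $j$ with long-run frequency at least $(1-o(1))/(nL(p_j,p_\alpha))$, where $\alpha$ is the best expert and $L$ is Lorden's $L$-number. One algorithm attains this bound for all concepts and experts at once. The result is a Lai–Robbins theorem for drifting concepts, and its constant is not the Kullback–Leibler divergence. A second exact constant governs drifts whose timing is independent of the learner. It yields the leading term of the optimal regret of a slowly switching, partially observed restless bandit. Under arbitrary constraints on the concept, the price of adaptiveness is determined up to an absolute constant factor.

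**KEYWORDS:** Adaptiveness and consistency, Concept drift, Non-stationary bandits, Sequential tests

## 1 | INTRODUCTION

An expert based online learner selects one of $N$ experts at each step and is told whether that expert's prediction succeeded. It should be adaptive, recovering quickly when the concept drifts. It should also be consistent, rarely leaving the best expert while the concept stays fixed.

Young, Yao and Zhang [1] expressed these requirements as mean hitting times and computed them for three algorithms. They assumed a strong preference, meaning that the best expert succeeds with probability above $1/2$. Any drift that dethrones this expert then lowers its success rate, so the learner can notice the drift without trying another expert.

Without that assumption a drift can be hidden. If the concept moves from $(0.4,0.3,0.3)$ to $(0.4,0.5,0.1)$, a learner that follows the first expert sees no change. Adaptiveness must then be paid for with deliberate wrong selections. We ask for the smallest price that any algorithm can pay.

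**Main Contributions** Let $n$ be the expected number of wrong selections allowed after a drift, and let $f_j$ be the long-run frequency of expert $j$ under a fixed concept $p$.

1. For unconstrained success probabilities, the optimal limit of $nf_j$ is $1/L(p_j,p_\alpha)$, where
$$L(u,v)=\exp\Big(-\sum_{k\ge1}\frac1k\sum_{s=0}^k\binom ks\min\{u^s(1-u)^{k-s},\,v^s(1-v)^{k-s}\}\Big).\tag{1}$$
If the drift time is independent of the learner, $L$ is replaced by an explicit number $\bar L\in[L,2L]$. Each bound is attained without knowledge of the concept (Theorem 1).
2. For any set of possible concepts, including that of [1], the price is within absolute constants of the sample size of one hypothesis test. It is also within a logarithmic factor of a linear program, and the logarithm cannot be removed (Theorem 2).
3. If each expert follows a hidden two-state Markov chain with switching rates of order $\varepsilon$, the optimal regret per step is $c\sqrt\varepsilon+o(\sqrt\varepsilon)$ with an explicit $c$ (Theorem 3).

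**Related Literature** Lai and Robbins [2] showed that under a fixed concept an inferior expert needs $\ln T/\mathrm{KL}(p_j\|p_\alpha)$ selections in $T$ steps, to first order. Graves and Lai [3] extended this to constrained models through a linear program.

The closest work on drift is by Garivier and Moulines [4]. Their Theorem 13 bounds the product of the regrets with and without drift from below. Their Theorem 7 bounds the exploration frequency of a sliding window of length $n$ by $O(\ln n/n)$. In the present terms, these results place the answer between the orders $1/n$ and $\ln n/n$. Guarantees for forced exploration with a change detector also carry a logarithm [5]. Recent work gives worst-case orders of regret for an unknown number of switches [6] and for recovery in linear bandits [7]. For restless two-state arms whose state is seen exactly when played, a constant-factor approximation of the optimal reward is known [8]. We know of no earlier determination of the exact price at each concept.

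Several tools come from sequential analysis. Repeated sequential tests separated by idle periods were used by Assaf [9] and by Assaf and Ritov [10] for a Brownian motion. Banerjee and Veeravalli [11] let the idle time depend on the undershoot of the test. Our two notions of delay follow Lorden [12] and Shiryaev [13], and the weighting of drift times in Section 3.2 follows Moustakides [14]. The number (1) was introduced by Lorden [15] for sequential testing. Potentials built from the extremum of a random walk go back to Darling, Liggett and Taylor [16], and spreading effort over dyadic scales goes back to Levin [17].

Section 2 presents the algorithm and the problems. Section 3 studies two Markov chains, which Section 4 uses to solve the problems. Section 5 treats Markov drift and Section 6 concludes. The longer proofs are in the Appendix.

## 2 | ENSEMBLE LEARNING ALGORITHMS

**Assumption 1.** A concept is a vector $p\in(0,1)^N$ with a unique largest coordinate, whose index is $\alpha=\alpha(p)$. At step $t$ the algorithm selects an expert $\lambda_t$, possibly at random, using the history of selections and outcomes. The selection succeeds with probability $p_{\lambda_t}$, independently of the past. It is called *wrong* if $\lambda_t\ne\alpha$.

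A *model* is a set $\Theta$ of concepts. The *free model* contains all concepts and is the Bernoulli bandit. The *simplex model*, used in [1], requires $\sum_jp_j=1$.

### 2.1 | The Probing Algorithm

For $u\ne v$ in $(0,1)$, a *$(u,v)$-probe* selects one expert repeatedly. Its weight starts at $W_0=1$. It is multiplied by $v/u$ after a success and by $(1-v)/(1-u)$ after an error. The probe stops at
$$\tau=\min\{k\ge1:W_k\le1\}.$$
For $(u,v)=(1/3,2/3)$ the weight doubles or halves, as in the Winnow algorithm of [1].

Write $P_x$ and $E_x$ when the success probability is $x$, and let the sequence $W_k$ continue after $\tau$. Define
$$\pi=P_v(\tau=\infty),\qquad M=\inf_{k\ge0}W_k,\qquad \mu=E_vM.$$
After a probe stops, its expert rests for about $w$ steps. We use two rules:
$$\text{Rule I: } w=n\pi,\qquad\qquad\text{Rule II: } w=2\mu n(1-W_\tau).$$

Let $\ell=\lceil\sqrt n\rceil$ and $\delta=n^{-1/8}$, and divide time into *frames* of $b=2N\ell$ steps. A *reset* selects every expert $\ell$ times and records the success frequencies $\hat p$. It chooses a leader $i\in\arg\max_j\hat p_j$ and sets $v=\hat p_i-3\delta$ and $u_j=\hat p_j+\delta$. It makes every $j\ne i$ due in the next frame. The first frame consists of a reset followed by line 4 below.

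**Algorithm 1** One frame of the probing algorithm

1. Select $i$ for $\ell$ steps. Raise an alarm if its success frequency differs from $\hat p_i$ by more than $2\delta$, if $u_j>v-\delta$ for some $j\ne i$, or if the last reset is $n^2$ frames old.
2. If line 1 raised no alarm, run a $(u_j,v)$-probe on each due expert $j$ for at most $\ell$ steps. If it has not stopped, raise an alarm. Otherwise make $j$ due again $1+\lfloor w/b\rfloor$ frames later.
3. If an alarm was raised, reset.
4. Select the leader for the rest of the frame.

### 2.2 | Problem Formulation

Let $t_A(p',B)$ be the supremum, over all histories, of the expected number of wrong selections in the next $B$ steps when the concept is $p'$ from then on. A family of algorithms indexed by $n$ is *adaptive* if
$$\limsup_{n\to\infty}\ t_A(p',kn)/n\le1\quad\text{for all }p'\in\Theta\text{ and all integers }k\ge1.\tag{2}$$

Next let the concept change from $p$ to $p'$ just before a fixed step $s$, and consider the expected number of wrong selections in the following $B$ steps. Let $\bar t_A(p,p',B)$ be the upper limit, as $T\to\infty$, of its average over $s\le T$. A family is *adaptive on average* if (2) holds with $\bar t_A(p,p',kn)$ for all $p,p'\in\Theta$.

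Under a fixed concept $p$, let $f_j=\lim_TT^{-1}\sum_{t\le T}P(\lambda_t=j)$. These limits exist for the algorithms we construct. In the lower bounds they may be taken along any common subsequence. The consistency $t_C=1/\sum_{j\ne\alpha}f_j$ is the mean number of steps per wrong selection.

**Problem 1.** (*price of adaptiveness*) Find $\kappa(p)$, the infimum of $\limsup_n n/t_C$ over all adaptive families.

**Problem 2.** (*price under independent drift*) Find the same infimum over families that are adaptive on average.

**Remark 1.** The hitting times of [1] are replaced by counts of wrong selections because we compare all algorithms. Otherwise a brief visit to the new best expert would count as a recovery. The window $kn$ is needed because an algorithm that keeps checking makes infinitely many wrong selections in total.

## 3 | MARKOV CHAIN MODELS

### 3.1 | The Weight of a Probe

The inner sum in (1) equals $E_u\min(1,W_k)$. Define also
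$$\bar L(u,v)=2\exp\Big(-\sum_{k\ge1}\frac1kE_u\big[1-(1-W_k)_+^2\big]\Big),\qquad H=1-E_u\sqrt{W_1}.$$

**Lemma 1.** For $u\ne v$:

(a) $\pi=E_u(1-W_\tau)\ge|u-v|$ and $\mu=\pi/E_u(1-W_\tau^2)\in[1/2,1]$.

(b) $L=\pi/E_u\tau$ and $\bar L=2\mu L$.

(c) $(u-v)^2/2\le H\le L<\min\{1,\mathrm{KL}(u\|v)\}$.

Moreover, $L$ is symmetric and continuous on $(0,1)^2$ with $L(u,u)=0$, and $\bar L$ is continuous off the diagonal.

*Proof.* Under $P_u$ the walk $\ln W_k$ has negative drift, so $E_u\tau<\infty$. A change of measure gives $E_v[\phi(W_\tau);\tau<\infty]=E_u[W_\tau\phi(W_\tau)]$ for bounded $\phi$. Hence $\pi=E_u(1-W_\tau)\ge E_u(1-W_1)_+=|u-v|$. Restarting at $\tau$ gives $\mu=\pi+\mu E_uW_\tau^2$. This proves (a).

The Spitzer–Baxter identities [18, XII.7 and XVIII.3] state that, for $r>0$,
$$E_u\tau=\exp\sum_k\frac{P_u(W_k>1)}k,\qquad 1-E_uW_\tau^r=\exp\Big(-\sum_k\frac{E_u[W_k^r;W_k\le1]}k\Big).$$
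The cases $r=1,2$ give (b).

The first inequality in (c) is the usual comparison of total variation and Hellinger distance. Since $E_u\min(1,W_k)\le E_u\sqrt{W_k}=(1-H)^k$, summing the series gives $L\ge H$. Wald's identity gives $\mathrm{KL}(u\|v)E_u\tau=E_u(-\ln W_\tau)>\pi$, and $L<1$ follows from (1).

The terms of both series are continuous and at most $2(1-H)^k/k$, which gives continuity off the diagonal. Near the diagonal the series in (1) tends to infinity by Fatou's lemma. Symmetry is visible in (1). □

**Lemma 2.** Let $u<v$, and let the probed expert have success probability $x$.

(a) If $x\le u$, then $E_x\tau\le\pi/L$ and $P_x(\tau>\ell)\le e^{-\ell(v-u)^2/2}$.

(b) If $x\ge v$, then $P_x(\tau=\infty)\ge\pi$. If probes are repeated until one never stops, the deficits $1-W_\tau$ of the others have expected sum at most $E_u[W_\tau(1-W_\tau)]/\pi$.

For $v<u$ the same holds with the conditions on $x$ reversed.

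*Proof.* At $x=u$, use Lemma 1 and $P_u(W_\ell>1)\le(1-H)^\ell$. At $x=v$, there are $1/\pi$ probes on average, and each contributes $E_u[W_\tau(1-W_\tau)]$ in expectation.

Turning an error into a success cannot shorten a probe. Over consecutive probes the weight evolves by $z\mapsto\max(1,z\xi)$, where $\xi$ is the current multiplier, and the deficit at that step is $(1-z\xi)_+$. Turning an error into a success therefore increases no deficit. A monotone coupling completes the proof. □

The next lemma is the key step. It gives potentials whose expected loss in one selection is bounded by the same multiple of $L$ at every weight.

**Lemma 3.** Let $F$ be bounded, Lipschitz, nondecreasing and concave on $[0,\infty)$, with $F(0)=0$. Then $h(x)=E_v[F(xM)/M]$ is nondecreasing and concave, and
$$h(x)-E_uh(xW_1)\le L\sup F\qquad\text{for all }x\ge0.\tag{3}$$

*Proof.* Monotonicity and concavity are inherited from $F$. Let $V=\inf_{k\ge1}W_k$. Then $M=\min(1,V)$, and $V=W_1M'$ with $M'$ a copy of $M$ independent of $W_1$. Therefore
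$$E_uh(xW_1)=E_v[h(xW_1)/W_1]=E_v[F(xV)/V].$$
With $c=E_v(1-1/V)_+$, it follows that
$$h(x)-E_uh(xW_1)=E_v\big[F(x)-F(xV)/V;\ V>1\big]\le cF(x).\tag{4}$$

It remains to show that $c=L$. Under $P_v$ the sequence $1/W_k$ is a positive martingale, so
$$P_v(M\le y)\le y.\tag{5}$$
Take $F(x)=\min(x,1)$. Then $h(x)=x$ on $[0,1]$, and $h'(x)\le\min(1,1/x)$ by (5). Thus $h(W_k)$ has bounded increments. For $x\ge1$ the left side of (4) equals $c$ exactly. Optional stopping at $\tau$ gives $1-E_uW_\tau=cE_u\tau$, so $c=L$ by Lemma 1. □

### 3.2 | The Weight of an Undetected Drift

Fix any algorithm, two concepts $p,p'$, and a window of $B$ consecutive steps, numbered $1,\dots,B$. Expectations are under $p$ and may be conditioned on any history preceding the window.

Let $m_j$ be the expected number of selections of $j$ in the window, and put $\alpha'=\alpha(p')$. Let $\Lambda_t$ be the likelihood ratio of $p'$ to $p$ for the outcome of step $t$. Let $d_s$ be the conditional expectation under $p'$, given the history before step $s$, of the number of wrong selections in steps $s,\dots,B$.

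For bounded $y_t\ge0$ determined by the history before step $t$, define the controlled chain
$$Y_0=0,\qquad Z_t=Y_{t-1}+y_t,\qquad Y_t=Z_t\Lambda_t.$$

**Lemma 4.** With $U=E\sum_ty_t$, we have $EY_B=U$ and
$$E\sum_tZ_t\mathbf 1\{\lambda_t\ne\alpha'\}=E\sum_sy_sd_s.\tag{6}$$
In particular, the choice $y_t=(1-Y_{t-1})_+$ gives
$$B-m_{\alpha'}\le t_A(p',B)\,U.\tag{7}$$

*Proof.* Each $\Lambda_t$ has conditional mean one, so $EY_B=U$. We have $Z_t=\sum_{s\le t}y_s\Lambda_s\cdots\Lambda_{t-1}$. The product changes the law of steps $s,\dots,t-1$ from $p$ to $p'$, which gives (6). For (7), use $Z_t\ge1$ and $d_s\le t_A(p',B)$. □

## 4 | ADAPTIVENESS AND CONSISTENCY ANALYSIS

### 4.1 | Bounds for Every Algorithm

The following inequalities hold for every window length.

**Proposition 1.** Let $p'$ differ from $p$ only in coordinate $j$, with $\alpha'=j\ne\alpha$. Evaluate $L$ and $\bar L$ at $(p_j,p'_j)$. For every positive $a\ge t_A(p',B)$ and every $g>0$,
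$$Lm_j\ \ge\ x-1-\ln^+x,\qquad\text{where }x=(B-m_j)/a,\tag{8}$$
$$E\sum_sd_s\ \ge\ gB-\Big(g+\frac{g^2\bar L}4\Big)m_j-g^2\Big(1+\ln^+\frac Bg\Big).\tag{9}$$

*Proof.* We have $Y_t=Z_t$ unless $\lambda_t=j$. Telescoping $h(Y_t)$, and applying Lemma 3 and Jensen's inequality, gives
$$E\sum_t\big[h(Z_t)-h(Y_{t-1})\big]\le Lm_j\sup F+h(U).\tag{10}$$

For (8), take $F(z)=\min(z,1)$ and $y_t=(1-Y_{t-1})_+$. Since $h$ is the identity on $[0,1]$, the left side of (10) equals $U$. By (5), $h(U)\le1+\ln^+U$. Finally, $U\ge x$ by (7), and $z-\ln^+z$ is nondecreasing.

For (9), take $F(z)=\int_0^z(g-y/\mu)_+\,dy$ and $y_t=1$. Then $U=B$ and $L\sup F=g^2\bar L/4$. The derivative $h'(z)=E_v(g-zM/\mu)_+$ is nonincreasing. By Jensen's inequality and (5),
$$(g-z)_+\le h'(z)\le g\min(1,g/z).$$
Hence $h(Z_t)-h(Y_{t-1})\ge(g-Z_t)\mathbf 1\{\lambda_t\ne j\}$ and $h(B)\le g^2(1+\ln^+(B/g))$. Substitute these in (10) and use (6). □

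### 4.2 | The Exact Price in the Free Model

**Theorem 1.** In the free model, the following hold for every concept $p$ and every $j\ne\alpha$.

(a) Every adaptive family satisfies
$$\liminf_{n\to\infty}nf_j\ge\frac1{L(p_j,p_\alpha)}.$$
Algorithm 1 with Rule I is adaptive, and its $nf_j$ converges to this bound. Consequently
$$\kappa(p)=\sum_{j\ne\alpha}\frac1{L(p_j,p_\alpha)}.$$

(b) The same statements hold for adaptiveness on average, with $\bar L$ in place of $L$ and Rule II in place of Rule I.

*Proof.* Obtain $p'$ by raising $p_j$ to some $v\in(p_\alpha,1)$, and split time into windows of length $B=kn$.

(a) Suppose that $nf_j\to c<\infty$ along a subsequence. For each such $n$ some window has $m_j\le kc+o(1)$. By (2) and (8),
$$L(p_j,v)\,kc\ge k-1-\ln k.$$
Let $k\to\infty$ and then $v\downarrow p_\alpha$.

(b) Take $g=2n$ in (9) and average over the windows. This gives
$$\bar t_A(p,p',kn)/n\ \ge\ 2-\big(2+n\bar L(p_j,v)\big)f_j-4(1+\ln k)/k.$$
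Let $n\to\infty$, then $k\to\infty$, then $v\downarrow p_\alpha$.

The claims about Algorithm 1 are proved in Appendix A.1. □

**Remark 2.** The theorem holds at $p$ in every model that contains the alternatives used above for $v$ near $p_\alpha$. An example is the setting of [1] with one extra value that no expert predicts, when that value has probability at least $p_\alpha$.

### 4.3 | Arbitrary Models

In a constrained model, one expert can reveal a change in another. The *hidden drifts* at $p$ form the set
$$\Theta_p=\{p'\in\Theta:\ p'_\alpha=p_\alpha,\ \alpha(p')\ne\alpha\}.$$
Consider sequential, randomized experiments that report a drift with probability at most $1/4$ under $p$, and at least $3/4$ under every $p'\in\Theta_p$. Let $Q$ be the least integer for which such an experiment exists with at most $Q$ selections. Let
$$G=\inf\Big\{\sum_{j\ne\alpha}c_j:\ c_j\ge0,\ \sum_{j\ne\alpha}c_jL(p_j,p'_j)\ge1\text{ for all }p'\in\Theta_p\Big\}.$$
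This is a program of Graves–Lai type with $L$ in place of KL. If $\Theta_p$ is nonempty, Lemma 1(c) gives $1\le G<\infty$.

**Theorem 2.** Let $\Theta$ be any model and $p\in\Theta$. If $\Theta_p$ is empty, then $\kappa(p)=0$. Otherwise
$$\frac Q{20}\le\kappa(p)\le3Q\qquad\text{and}\qquad\frac G{16}\le\kappa(p)\le8G\log_2(4G).$$
There are models with $G$ arbitrarily large and $\kappa(p)\ge c_0G\log_2(4G)$, where $c_0>0$ is an absolute constant.

*Proof.* See Appendix A.2. □

The constants depend neither on $N$ nor on the number of possible drifts. The algorithms in Theorem 2 are adaptive on all of $\Theta$ but, unlike Algorithm 1, are tuned to $p$.

**Corollary 1.** In the simplex model, $\kappa(p)=0$ if and only if $p_\alpha\ge1/2$. If $p_\alpha<1/2$ and all other coordinates equal $q$, then
$$\frac{N-1}{272\,L(q,p_\alpha)}\le\kappa(p)\le\frac{N-1}{L(q,p_\alpha)}.$$

*Proof.* A hidden drift exists exactly when $p_\alpha<1/2$, which forces $N\ge3$. The upper bound follows from Theorem 1.

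For the lower bound, raise one inferior coordinate by $d$ slightly larger than $p_\alpha-q$, and lower the other $N-2$ by $d/(N-2)$. Put $L_0=L(q,q+d)$ and $L_1=L(q,q-d/(N-2))$. Since KL is at most the $\chi^2$ divergence, Lemma 1 gives
$$(N-2)L_1\le\frac{d^2}{(N-2)q(1-q)}\le8d^2\le16L_0.$$
Summing the $N-1$ constraints obtained in this way gives $17L_0G\ge N-1$. Let $d\downarrow p_\alpha-q$ and apply Theorem 2. □

The threshold $1/2$ assumed in [1] is therefore sharp. With equal inferior experts, the price is at least $(N-1)/272$ everywhere below it, and is zero from it on.

### 4.4 | Comparisons among the Three Constants

For $u=1-v<v$, the walk $\ln W_k$ is a simple random walk. Then $\pi=v-u$, $E_u\tau=v/(v-u)$ and $\mu=v$, so
$$L=(v-u)^2/v,\qquad\bar L=2(v-u)^2.$$

**TABLE 1** Exploration constants for one inferior expert

| $(p_j,p_\alpha)$ | No drift, $1/\mathrm{KL}$ | Independent drift, $1/\bar L$ | Worst-case drift, $1/L$ |
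|---|---|---|---|
| (0.45, 0.55) | 49.8 | 50.0 | 55.0 |
| (0.30, 0.70) | 2.95 | 3.13 | 4.38 |
| (0.10, 0.90) | 0.57 | 0.78 | 1.41 |
| (0.01, 0.99) | 0.22 | 0.52 | 1.03 |

By Lemma 1, the worst-case constant always exceeds the Lai–Robbins constant, and their ratio is unbounded. A drift that reacts to the learner costs at most twice as much as one that does not.

## 5 | LEARNING UNDER MARKOV DRIFT

The constant $\bar L$ also solves a control problem whose statement involves no notion of adaptiveness.

**Assumption 2.** Expert $j$ has success probability $u_j$ or $v_j$, with $0<u_j<v_j<1$ and all $2N$ levels distinct. Before each step a low expert moves up with probability $\varepsilon r_j$ and a high expert moves down with probability $\varepsilon r'_j$, where $r_j,r'_j>0$. These chains are stationary, mutually independent, and unaffected by the learner. The learner knows the parameters but observes only its own successes and errors.

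Let $R(\varepsilon)$ be the infimum over algorithms of the long-run expected average of $p_\alpha-p_{\lambda_t}$, where $p$ is the current concept. Put $J(p)=\{j\ne\alpha:v_j>p_\alpha\}$.

**Theorem 3.** As $\varepsilon\to0$,
$$R(\varepsilon)=2\sqrt\varepsilon\ E\sum_{j\in J(p)}\sqrt{\frac{r_j(v_j-p_\alpha)(p_\alpha-u_j)}{\bar L(u_j,v_j)}}+o(\sqrt\varepsilon),$$
where the expectation is over the stationary law of $p$.

*Proof.* For $j\in J(p)$ write $\bar L_j=\bar L(u_j,v_j)$ and
$$n_j=\sqrt{\frac{p_\alpha-u_j}{\varepsilon r_j(v_j-p_\alpha)\bar L_j}}.\tag{11}$$
Take a window of length $B=\lceil\varepsilon^{-3/4}\rceil$, and condition on the history and the concept $p$ before it. With probability $1-o(1)$ it contains no switch. With probability $(1-o(1))\varepsilon r_j$ its only switch is a rise of $j$ just before a given step $s$. Its expected regret is therefore at least
$$(1-o(1))\sum_{j\in J(p)}\Big[(p_\alpha-u_j)m_j+\varepsilon r_j(v_j-p_\alpha)\,E\sum_sd_s^{(j)}\Big],$$
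where $d_s^{(j)}$ refers to the rise of $j$.

Apply (9) with the positive $g$ that solves
$$\varepsilon r_j(v_j-p_\alpha)(g+g^2\bar L_j/4)=p_\alpha-u_j.$$
The terms in $m_j$ cancel. Since $g\sim2n_j=o(B)$, each bracket is at least $(1-o(1))\,2\varepsilon r_j(v_j-p_\alpha)n_jB$. Dividing by $B$ and averaging over $p$ gives the lower bound. Appendix A.3 gives a matching algorithm. □

## 6 | CONCLUSION AND FUTURE WORK

When a drift can be hidden, consistency is at best proportional to the allowed recovery time. In the free model the factor is given exactly by $L$-numbers. It is attained by multiplicative weights that are allowed to run until they fall back to their starting value. For constrained models, including the simplex, we have determined the factor only up to an absolute constant, and its exact value remains open. All limits here are for fixed concepts. Bounds that remain sharp as the gaps shrink with $n$ are a second open direction.

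## APPENDIX

## A PROOFS OF THE THEOREMS

### A.1 Attainment in Theorem 1

The concepts, $N$ and $k$ are fixed and $n\to\infty$. Note that $b/\delta=o(n)$.

**Accidents.** Consider a frame with a constant concept $p$. An *accident* occurs if a frequency computed in line 1 or in a reset is off by more than $\delta$. It also occurs if a probe on an expert with $p_j\le u_j$ fails to stop within $\ell$ steps.

Probes run only when $v-u_j\ge\delta$. By Hoeffding's inequality and Lemma 2(a), an accident thus has conditional probability $O(\exp(-n^{1/4}/2))$ per frame. All time spans below are polynomial in $n$, so accidents change each expectation by $o(1)$, and we disregard them.

For large $n$, a reset then gives $i=\alpha$ and $u_j\ge p_j$, with $(u_j,v)$ within $4\delta$ of $(p_j,p_\alpha)$ in each coordinate. Without a drift, the next alarm comes $n^2$ frames later.

**Consistency.** Successive resets give independent, identically distributed estimates. Long-run averages are therefore ratios of expectations over one cycle between resets.

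Given the estimate, the probes on $j$ are independent and identically distributed. Each can be coupled to agree with a probe at success probability $u_j$, except with probability at most $2\delta E_{u_j}\tau=o(1)$. The gap $w'$ between the frames of two consecutive probes satisfies $w\le w'\le w+b\le2n+b$. Hence
$$Ew'\sim n\pi\ \text{ under Rule I},\qquad Ew'\sim2\mu n\pi\ \text{ under Rule II}.$$
By Wald's identity, a cycle of $n^2b$ steps contains $(1+o(1))n^2b/Ew'$ probes on $j$ on average. Each has mean length at most $\pi/L(u_j,v)$, and the reset adds $\ell$ selections. By continuity, $\limsup nf_j$ is at most $1/L(p_j,p_\alpha)$ under Rule I and at most $1/\bar L(p_j,p_\alpha)$ under Rule II.

**Adaptiveness under Rule I.** Let the concept be $p'$ from now on. The rest of the current frame costs at most $b$ wrong selections. At its end there are three cases.

*Case 1: $|\hat p_i-p'_i|>3\delta$.* The next frame contains a reset.

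*Case 2: $|\hat p_i-p'_i|\le3\delta$ and $i=\alpha'$.* Until the next reset, wrong selections occur only in probes. A probe on $j$ stops at its first step with probability $1-p'_j$. In that event $w\ge n\delta$ under either rule, by Lemma 1(a). The window therefore contains $O(1/\delta)$ of these probes on average, at total cost $O(b/\delta)$.

*Case 3: $|\hat p_i-p'_i|\le3\delta$ and $i\ne\alpha'$.* Here $p'_{\alpha'}>p'_i\ge v$. By Lemma 2(b), each probe on $\alpha'$ raises an alarm with probability at least $\pi\ge\delta$. The gaps are at most $n\pi+b$, so the mean time to a reset is at most $(n\pi+b)/\pi+b=n+o(n)$.

After a reset made under $p'$, Case 2 applies for the rest of the window. This proves (2).

**Adaptiveness under Rule II.** Before the drift, only a fraction $o(1)$ of the frames contain a probe or a reset. Drift times in these frames contribute $o(n)$ to $\bar t_A$. For any other drift time, the current frame either leaves the estimate and the due dates unchanged, or contains a reset made wholly under $p'$.

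Cases 1 and 2 are as before. In Case 3, write $u=u_{\alpha'}$. Averaged over the drift time, the remaining part of the current gap has mean
$$\frac{E[w'^2]}{2Ew'}+o(n)=\frac{\mu n}\pi E_u(1-W_\tau)^2+o(n).$$
By Lemma 2(b), the later gaps before the alarm have expected sum at most
$$\frac{2\mu n}\pi E_u[W_\tau(1-W_\tau)]+\frac b\pi.$$
Truncating probes at $\ell$ steps can only bring the alarm forward. By Lemma 1(a), the total is at most
$$\frac{\mu n}\pi E_u(1-W_\tau^2)+o(n)=n+o(n).\tag{12}$$
□

### A.2 Proof of Theorem 2

**Lemma 5.** Consider finitely many sequential procedures with rates $\rho_r\ge0$. Suppose that under $p$ the length of procedure $r$ has mean $t_r$ and an exponential tail. Suppose also that
$$\sum_r\rho_rP_{p'}(\text{procedure }r\text{ never stops})\ge1\qquad\text{for all }p'\in\Theta_p.$$
Then $\kappa(p)\le\sum_r\rho_rt_r$.

*Proof.* Use Algorithm 1 with Rule I, with one change. Whenever $\|\hat p-p\|_\infty\le\delta$, line 2 instead runs at most one procedure, choosing $r$ with probability $\rho_rb/n$. It raises an alarm if the procedure has not stopped after $\ell$ steps. Under $p$ such an alarm has probability $e^{-\Omega(\ell)}$. The cycle computation of A.1 then gives $\limsup n/t_C\le\sum_r\rho_rt_r$.

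Adaptiveness needs checking only from the changed states. If $p'_\alpha\ne p_\alpha$, Case 1 applies for large $n$. If $p'\in\Theta_p$, each frame raises an alarm with probability at least $b/n$, so a reset comes within $n$ steps on average. Otherwise the leader is still best, and the window contains $O(1)$ procedures on average, each costing $O(b)$. After a reset under $p'\ne p$, the unchanged algorithm applies for large $n$. □

If $\Theta_p$ is empty, the empty list gives $\kappa(p)=0$. Assume from now on that it is nonempty. Theorem 1 shows that $\kappa=\kappa(p)$ is finite.

**The bound $Q\le20\kappa$.** Put $Q_0=\lfloor20\kappa\rfloor$ and choose $\kappa'>\kappa$ with $20\kappa'<Q_0+1$. Take an adaptive family with $\limsup n/t_C<\kappa'$. For large $n$, some history is followed under $p$ by at most $5\kappa'$ expected wrong selections in the next $5n$ steps.

Run the algorithm from that history for $5n$ steps, simulating the outcomes of $\alpha$ with the known probability $p_\alpha$. Stop and report a drift if it asks for more than $Q_0$ selections of other experts. Under $p$ this has probability at most $1/4$, by Markov's inequality. Under $p'\in\Theta_p$, no report means at least $5n-Q_0$ wrong selections. By (2), this has probability at most $1/5+o(1)$.

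Experiments with at most $Q_0$ selections are mixtures of finitely many decision trees, so they form a compact set. A limit point as $n\to\infty$ works for every $p'\in\Theta_p$. Hence $Q\le Q_0$.

**The bound $\kappa\le3Q$.** Pad the experiment to exactly $Q$ selections. Repeat it until the negative reports outnumber the positive ones. Under $p$ this takes at most two repetitions on average, with an exponential tail. Under a hidden drift it never stops with probability at least $2/3$. Apply Lemma 5 with $\rho=3/2$.

**The bound $\kappa\ge G/16$.** Fix $p'\in\Theta_p$ and put $L_j=L(p_j,p'_j)$. In Section 3.2 take $y_t=(1-Y_{t-1})_+$, and use the potential $h(x)=x/(1+x)$. If $\Lambda$ is the likelihood ratio of a selection of $j$, then
$$h(x)-Eh(x\Lambda)=E\frac{x^2(\Lambda-1)^2}{(1+x)^2(1+x\Lambda)}\le E\frac{(\Lambda-1)^2}{1+\Lambda}\le2E(\sqrt\Lambda-1)^2\le4L_j.$$
Since $h'\ge1/4$ on $[0,1]$ and $h\le1$, telescoping gives $U\le4+16\sum_jm_jL_j$.

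Insert this in (7) and average over windows of length $kn$. Along any subsequence on which $nf_j\to c_j<\infty$ for all $j\ne\alpha$, we obtain
$$1\le4/k+16\sum_{j\ne\alpha}c_jL_j.$$
This holds for every $k$ and every $p'\in\Theta_p$, so $16c$ is feasible for $G$.

**The bound $\kappa\le8G\log_2(4G)$.** Take a feasible $c$, and put $s=\sum_jc_j$ and $K=\lceil\log_2(2s)\rceil$. For each $j\ne\alpha$, each $r=1,\dots,K$ and each side of $p_j$, let $v$ be the nearest point on that side with $L(p_j,v)=2^{-r}$, if there is one. List the $(p_j,v)$-probe on $j$ with rate $4c_j/E_{p_j}\tau$. The total cost in Lemma 5 is at most $8sK\le8s\log_2(4s)$.

Fix $p'\in\Theta_p$. The experts with $L_j<2^{-K}$ contribute at most $1/2$ to $\sum_jc_jL_j\ge1$. For each other expert choose $r$ with $2^{-r}\le L_j<2^{1-r}$. By continuity, the corresponding $v$ exists and lies between $p_j$ and $p'_j$. By Lemmas 1(b) and 2(b), its probe contributes at least $4c_j2^{-r}\ge2c_jL_j$ to the condition of Lemma 5. That condition therefore holds. Let $s\downarrow G$.

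**The logarithm is necessary.** For an integer $K\ge1$ and $k=1,\dots,K$, put
$$\theta_k=2^{-k-2},\qquad\gamma=\theta_K^4,\qquad\phi_k=\gamma/\theta_k^2.$$
Then $\phi_k\le1/2$ and $\sum_k\phi_k^2\le2\gamma$. Let $p_j=1/2$ for $j\ne\alpha$, and let $p_\alpha=1/2+\theta_K/4$.

The model consists of $p$ and the following concepts, for each $k$. At least $\phi_k(N-1)/2$ inferior experts are raised to $(1+\theta_k)/2$, and one further inferior expert is raised to $3/4$. By Lemma 1(c), the choice $c_j=16/(\gamma(N-1))$ is feasible. Hence
$$G\log_2(4G)\le16(4K+14)/\gamma.$$
It suffices to show that $Q\ge K/(216\gamma)$ for large $N$. The bounds already proved then give the claim, and also show that $G\to\infty$ with $K$.

We may assume that $Q\le K/\gamma$. Let $\mathbb P$ be the law of the experiment under $p$. Let $\mathbb P_k$ be its law when each inferior expert is independently raised to $(1+\theta_k)/2$ with probability $\phi_k$. If we also set one uniformly chosen inferior expert to $3/4$, the concept lies in $\Theta_p$ with probability tending to one as $N\to\infty$. The experiment selects that expert with probability at most $Q/(N-1)$. For large $N$, the total variation distance between $\mathbb P$ and $\mathbb P_k$ is thus at least $1/4$. Pinsker's inequality gives $\mathrm{KL}(\mathbb P\|\mathbb P_k)\ge1/8$.

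If expert $j$ has produced $s$ successes and $e$ errors, put $X_{jk}=(1+\theta_k)^s(1-\theta_k)^e$. This is a martingale with mean one under $\mathbb P$. At the end of the experiment,
$$\mathrm{KL}(\mathbb P\|\mathbb P_k)=\sum_{j\ne\alpha}E\big[\phi_k(X_{jk}-1)-\ln(1+\phi_k(X_{jk}-1))\big]\le Q\phi_k^2+\phi_k\sum_{j\ne\alpha}E(X_{jk}-2)_+.$$
Here we used that $z-\ln(1+z)$ is at most $z^2$ for $|z|\le1/2$ and has slope at most one, and that at most $Q$ experts are selected.

Let $\psi$ be the $C^1$ function that vanishes on $[0,3/2]$, has $\psi''=1$ on $(3/2,5/2)$, and is linear afterwards. Then $\psi(x)\ge(x-2)_+$. A selection of $j$ raises $\psi(X_{jk})$ by at most $5\theta_k^2$ in conditional expectation, and by zero unless $X_{jk}\in[4/3,3]$.

For given $s$ and $e$, at most five indices $k$ have $X_{jk}\in[4/3,3]$. Indeed, Taylor's formula gives
$$\ln X_{jk}=(s-e)\theta_k-\zeta_k(s+e)\theta_k^2,\qquad \zeta_k\in[1/3,2/3].$$
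If $\theta^*$ is the largest $\theta_k$ in question, then $s-e\ge(s+e)\theta^*/3$. For $\theta_k\le\theta^*/4$, the value $\ln X_{jk}$ therefore lies between $(s-e)\theta_k/2$ and $(s-e)\theta_k$. This forces $(s-e)\theta_k\in[\ln(4/3),2\ln3]$, an interval whose endpoints have ratio below $8$. It allows three indices besides those of $\theta^*$ and $\theta^*/2$.

Summing over $k$ gives $K/8\le2\gamma Q+25\gamma Q$, as required. □

### A.3 Attainment in Theorem 3

Run Algorithm 1 with $n=\lceil\varepsilon^{-1/2}\rceil$ and the following changes. After a reset, round each $\hat p_j$ to the nearer of its two levels before choosing the leader. Keep only the first alarm condition in line 1. Probe only the experts $j\in J(\hat p)$, using their true levels $(u_j,v_j)$. Use Rule II with $n$ replaced by the value (11) at $\hat p$. Accidents remain negligible, as in A.1.

Call the system *calm* if the leader is at its stored level and all experts in $J(\hat p)$ are low. The leader is then the best expert, and $J$ and the $n_j$ have their correct values. Calm can end only through a switch or an accident.

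From any other state, if no further switch occurs, a reset restores calm within $O(n)$ steps on average. This follows from line 1 if the leader's level is wrong, and from Lemma 2(b) otherwise. Switches have rate $O(\varepsilon)=O(n^{-2})$, so the system is calm for a fraction $1-O(1/n)$ of the time.

During a calm period the probes on $j$ form a renewal process with gaps $O(n)$, independent of the switches. The boundaries of a period add $O(1)$ expected probes, and add $O(n^2)$ to the sum over its steps of the remaining gap. There are $O(n^{-2})$ periods per step, so both corrections are of lower order. The renewal averages of A.1 therefore apply, with two consequences.

First, probing $j$ costs $(1+o(1))(p_\alpha-u_j)/(n_j\bar L_j)$ per calm step. Second, $j$ rises with probability $\varepsilon r_j$ per calm step, independently of its due date. By (12), a reset then follows within $(1+o(1))n_j$ steps on average. The regret in this period is $v_j-p_\alpha$ per step, apart from $O(b)$ expected steps spent in probes and the reset.

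All other switches contribute $o(\sqrt\varepsilon)$ per step:

- In a calm period, a switch of the leader costs $O(b)$, and a switch of any other expert outside $J(\hat p)$ costs nothing.
- A switch in a frame that begins out of calm, or that contains a probe or another switch, costs $O(n)$. Such switches have rate $o(\varepsilon)$.

The regret per step is therefore at most
$$E\sum_{j\in J(p)}\Big[\frac{p_\alpha-u_j}{n_j\bar L_j}+\varepsilon r_j(v_j-p_\alpha)n_j\Big]+o(\sqrt\varepsilon).$$
Substituting (11) gives the stated value. □
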